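# One Step of Delay Destroys the Limit Value of Zero-Sum Partially Observable Stochastic Games, and Noise Restores It Through Belief Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a one-sided, zero-sum, partially observable stochastic game (POSG) can be approximated by a finite game with an error that does not grow with the horizon. The known obstructions keep information hidden for arbitrarily long times. We show that a single time step is enough. We construct a finite game in which one player sees everything, the other sees the state one step late, and the normalized value oscillates between almost 0 and almost 1 as the discount factor tends to one. We also prove that approximating the limit value of such games is undecidable. In contrast, any amount of noise in the hidden part of the state removes both obstructions. In noisy games, belief aggregation at resolution $\rho$ has error $O(1/\rho)$ uniformly in the discount factor. Consequently, their limit value exists, can be approximated, and can be guaranteed by the informed player.

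## Introduction

Surveillance, patrolling, and intrusion response all set a defender with imperfect sensors against an attacker who may know everything. The standard model of such conflicts is the one-sided POSG (Horák et al. 2023). Since the conflicts have no natural end, the discount factor $\gamma$ is typically close to one.

Hammar and Alpcan (2026) solve these games by *Shapley iteration with aggregated beliefs* (SAB), which replaces the belief space by a finite grid. For values normalized to $[0,1]$ and grid resolution $\rho$, their error bound is of order $1/(\rho(1-\gamma))$. It becomes vacuous once the horizon $1/(1-\gamma)$ exceeds the resolution.

In this paper, we ask when the horizon can be removed from this bound. The question is tied to the existence of a *limit value* as $\gamma\to1$, because finite stochastic games have one (Bewley and Kohlberg 1976). Mertens (1987) conjectured that it exists under any information structure and that a better-informed player can guarantee it. Ziliotto (2016) refuted both conjectures. Moreover, approximating the limit is undecidable even with one player (Madani, Hanks, and Condon 2003).

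These negative results rely on long-lived hidden information, and the literature suggests that short-lived information is harmless. With one player, delayed observation reduces to a finite Markov decision process (Altman and Nain 1992). With two players and an observed state, a bounded lag in observing actions preserves the value (Levy 2012). With symmetric information, a Doeblin condition yields an approximable limit that is independent of the initial belief (Chatterjee et al. 2026).

With asymmetric information, the closest positive results assume that only the informed player can influence the state (Renault 2012) or that the game is absorbing (Ziliotto 2024). Games with an information lag go back to Scarf and Shapley (1957). To our knowledge, it was not known whether a delayed *state* preserves the limit value.

Our contributions are the following:

- We prove that one step of delay can destroy the limit value and makes its approximation undecidable (Thm. 3).
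- We prove a horizon-free error bound for SAB when the hidden part of the state is noisy (Thm. 1). Both players may control the state, and no ergodicity is assumed.
- We deduce both conjectures of Mertens, and an approximation algorithm, for noisy games (Thm. 2).

## One-Sided Games with Noise or Delay

A game $\Gamma$ has finite sets of states $\mathcal S$, actions $\mathcal A_1,\mathcal A_2$, and observations $\mathcal O$. At each time the players simultaneously choose $a=(a^1,a^2)$. The reward is $r(s,a)\in[0,1]$, and the next state and observation are drawn from $P(s',o\mid s,a)$. Player 1 (she) maximizes and sees only $h_t=(a^1_0,o_1,\dots,a^1_{t-1},o_t)$. Player 2 (he) minimizes and sees the entire past and the current state.

The states are partitioned into $K$ *classes* of at most $d$ states each. Each observation $o$ announces the class $\mathcal S(o)$ of the new state. This is no restriction, since $K=1$ is allowed. A state that forms a class by itself is *public*. We write $B$ for the set of beliefs supported in a single class.

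With $\lambda=1-\gamma$, the normalized value is
$$v_\gamma(b)=\max_{\pi_1}\min_{\pi_2}\ \mathbb E_b\Big[\lambda\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big].$$

We consider two kinds of games.

- The game has **one step of delay** if $o_{t+1}$ consists of $s_t$ and the class of $s_{t+1}$.
- The game is **$\beta$-noisy**, where $0<\beta\le1/d$, if
$$P(s',o\mid s,a)\ge\beta\,P(o\mid s,a)\quad\text{for all }s,a,o\text{ and }s'\in\mathcal S(o).\tag{1}$$

Condition (1) leaves the transitions between classes unrestricted. Every fully observed stochastic game is 1-noisy. Every game becomes $(\eta/d)$-noisy if each new state is redrawn uniformly within its class with probability $\eta>0$.

## Dynamic Programming and the Aggregate Belief Game

Let $\mu_1\in\Delta(\mathcal A_1)$ and $\mu_2:\mathcal S\to\Delta(\mathcal A_2)$ be stage strategies. Let $\hat r$, $\hat p$, and $F$ denote the expected reward, the observation probability, and the Bayes update. For bounded $f:B\to\mathbb R$, define
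$$(Tf)(b)=\sup_{\mu_1}\inf_{\mu_2}\Big[\lambda\hat r(b,\mu_1,\mu_2)+\gamma\sum_{a^1,o}\mu_1(a^1)\,\hat p(o\mid b,a^1,\mu_2)\,f\big(F(b,a^1,\mu_2,o)\big)\Big].$$

This operator is a monotone $\gamma$-contraction. We use the following standard facts (Horák et al. 2023). Its fixed point is $v_\gamma$, which is convex on each class and 1-Lipschitz in $\ell_1$. For $f=v_\gamma$, the supremum and infimum commute.

An aggregation consists of a finite set $\mathcal B\subset B$ and probabilities $\phi_{bx}$ for $x\in\mathcal B$. Write $(\Phi f)(b)=\sum_x\phi_{bx}f(x)$. SAB computes, on $\mathcal B$, the fixed point $\mathcal V$ of $T\Phi$ and returns $\tilde v_\gamma=\Phi\mathcal V$.

The aggregation has *mesh* $\delta$ if $\phi_{bx}>0$ implies that $x$ is in the class of $b$ and $\|x-b\|_\infty\le\delta$. The *uniform grid* of resolution $\rho$ consists of the beliefs whose coordinates are multiples of $1/\rho$. Nearest-neighbor aggregation on this grid has mesh $1/\rho$.

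## A Horizon-Free Error Bound for Noisy Games

We control the rounding errors by letting a player choose them. For $\theta\in[0,1/2]$, modify $\Gamma$ so that each new state is replaced, with probability $\theta$ and without announcement, by a target $j\in\mathcal S(o)$. In the game $\Gamma^+_\theta$, Player 1's action includes a map $o\mapsto j$. In $\Gamma^-_\theta$, Player 2's action includes a map $(a^1,o)\mapsto j$. Denote the values by $v^\pm_\theta$, so that $v^\pm_0=v_\gamma$.

The next statement is a partially observable counterpart of the continuity theorem of Solan (2003).

**Proposition 1.** *If $\Gamma$ is $\beta$-noisy, then $\|v^\pm_\theta-v_\gamma\|_\infty\le8K\theta/\beta^2$ for every $\gamma$.*

*Proof.* Fix the sign and the initial belief. Let $J(\theta,\pi_1,\pi_2)$ be the payoff, $v_\theta$ the value, and $\pi_1^\theta,\pi_2^\theta$ optimal strategies.

*Step 1: reduction to optimal play.* We use the marginal-value argument of Mills (1956). We have
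$$J(\theta',\pi_1^\theta,\pi_2^{\theta'})-J(\theta,\pi_1^\theta,\pi_2^{\theta'})\le v_{\theta'}-v_\theta\le J(\theta',\pi_1^{\theta'},\pi_2^\theta)-J(\theta,\pi_1^{\theta'},\pi_2^\theta).$$
The strategy spaces are compact in the product topology. The expected reward at time $t$ is a polynomial in $\theta$ with derivative $O(t)$, so $J$ and $\partial_\theta J$ are jointly continuous. As $\theta'\to\theta$, limit points of optimal strategies are optimal. It therefore suffices to prove $|\partial_\theta J|\le8K/\beta^2$ at every optimal pair. Fix $\theta$ and such a pair.

*Step 2: continuation values.* Let $M_t$ be the expected normalized payoff from time $t$, given the full history $\mathcal F_t$ up to $s_t$. Let $\alpha_t(s)$ be the payoff that Player 1's continuation after $h_t$ guarantees from state $s$. Let $b_t$ be the law of $s_t$ given $h_t$. Almost surely,
$$M_t=\alpha_t(s_t),\qquad b_t\cdot\alpha_t\ge v_\theta(b_t),\qquad c\cdot\alpha_t\le v_\theta(c)\ \text{ for all }c\in B.\tag{2}$$
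The first two relations hold because otherwise Player 2 or Player 1, respectively, could improve after a history of positive probability. The third follows from the definition of the value.

Let $\mathcal G_t$ consist of $\mathcal F_t$, the actions at time $t$, and $o_{t+1}$. Given $\mathcal G_t$, the state $s_{t+1}$ has law $q^\theta=(1-\theta)q+\theta e_j$, where $q$ is its unperturbed law. By (1), $q^\theta\ge\beta':=\beta/2$ on the announced class. Differentiating the probabilities of histories gives
$$|\partial_\theta J|=\Big|\sum_t\gamma^{t+1}\mathbb E[(e_j-q)\cdot\alpha_{t+1}]\Big|\le\sum_t\gamma^t\,\mathbb E[\operatorname{osc}\alpha_{t+1}],\tag{3}$$
where osc is the maximum minus the minimum over the announced class.

*Step 3: one level per class.* Let $\ell_k$ be the minimum of $v_\theta$ over the beliefs in class $k$ whose coordinates there are all at least $\beta'$. Let $c$ attain it. Define
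$$Z_t^k=\mathbb E\big[\,|M_{t+1}-\ell_k|\ \big|\ \mathcal G_t\big]-\big|\,\mathbb E[M_{t+1}\mid\mathcal G_t]-\ell_k\big|\ \ge0.$$
Suppose that $o_{t+1}$ announces class $k$. Put $u=\alpha_{t+1}-\ell_k$ on this class, and let $A_\pm$ be the maxima of its positive and negative parts $u_\pm$.

Since $b_{t+1}\ge\beta'$, (2) gives $b_{t+1}\cdot u\ge0\ge c\cdot u$. Hence $A_+\ge\beta'A_-$ and $A_-\ge\beta'A_+$. It follows that
$$Z^k_t=2\min(q^\theta\cdot u_+,\ q^\theta\cdot u_-)\ge2\beta'\min(A_+,A_-)\ge\beta'^2\operatorname{osc}\alpha_{t+1}.\tag{4}$$

*Step 4: telescoping.* Put $m_t=\mathbb E|M_t-\ell_k|\in[0,1]$. Since $|M_t-\mathbb E[M_{t+1}\mid\mathcal F_t]|\le\lambda$, Jensen's inequality gives $\mathbb EZ^k_t\le m_{t+1}-m_t+\lambda$. Therefore $\sum_t\gamma^t\mathbb EZ_t^k\le2$. Summing over the $K$ classes and using (3)–(4) gives $|\partial_\theta J|\le2K/\beta'^2$. □

**Theorem 1.** *If $\Gamma$ is $\beta$-noisy and the aggregation has mesh $\delta$, then*
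$$\|\tilde v_\gamma-v_\gamma\|_\infty\le\frac{9K\delta}{\beta^3}\qquad\text{for every }\gamma\in(0,1).$$

*Proof.* Put $\theta=\delta/\beta$. We may assume $\theta\le1/2$, since otherwise the bound exceeds 1.

Every Bayes update $b'$ is at least $\beta$ on its class. Thus $\phi_{b'x}>0$ implies $x\ge(1-\theta)b'$, that is, $x=(1-\theta)b'+\theta c$ for a belief $c$ in that class. For continuous $f$,
$$\min_cf((1-\theta)b'+\theta c)\le(\Phi f)(b')\le\max_cf((1-\theta)b'+\theta c).$$

For the convex function $v_\theta^+$, the maximum is attained at a single state, which Player 1 can choose as her target. The inf-sup form of the Shapley equation of $\Gamma_\theta^+$ thus gives $v_\theta^+\ge T\Phi v_\theta^+$. In $\Gamma^-_\theta$, Player 2 can realize any $c$ by drawing his targets independently of $(s,a^2)$. Hence $v_\theta^-\le T\Phi v_\theta^-$.

By monotonicity, $v_\theta^-\le\mathcal V\le v_\theta^+$. Prop. 1 gives $\|\mathcal V-v_\gamma\|_\infty\le8K\delta/\beta^3$. The final interpolation adds at most $d\delta\le\delta/\beta$. □

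Thus the resolution that SAB needs in a noisy game depends on the desired accuracy but not on the horizon.

### The Limit Value of Noisy Games

We use three results on finite stochastic games with observed states and actions:

- The discounted values converge as $\gamma\to1$ (Bewley and Kohlberg 1976).
- For rational data, the limit can be computed to any accuracy (Oliu-Barton 2021).
- For every $\epsilon>0$, the minimizer has a strategy that keeps the expected average reward at most $\epsilon$ above the limit, against all opposing strategies and over all sufficiently long horizons (Mertens and Neyman 1981). We say that he *guarantees* the limit.

**Theorem 2.** *In a noisy game, $v_\gamma$ converges uniformly as $\gamma\to1$, and Player 2 guarantees the limit. For rational data, the limit can be computed to any accuracy.*

*Proof.* We split beliefs onto a grid, following Aumann and Maschler (1995) and Ziliotto (2024). Let $\mathcal B$ be the uniform grid. Every belief is a convex combination of grid beliefs obtained by rounding its coordinates up or down. Let $\phi$ be the weights of such a combination. This aggregation has mesh $1/\rho$.

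Define a finite stochastic game $G_\rho$ on $\mathcal B$. At $x$, Player 1 chooses $a^1$. Player 2 chooses a vertex of the polytope of pairs $(\mu_2,z)$ with $z\ge0$ and
$$\sum_{y\in\mathcal B}z(a^1,o,y)\,y=\hat p(o\mid x,a^1,\mu_2)\,F(x,a^1,\mu_2,o)\quad\text{for all }a^1,o.$$
The right side is linear in $\mu_2$. The reward is $\hat r(x,a^1,\mu_2)$, and the next state is $y$ with probability $\sum_oz(a^1,o,y)$.

Let $\mathcal W_\gamma$ be the value of $G_\rho$. Convexity of $v_\gamma$ gives $v_\gamma\le\mathcal W_\gamma$ on $\mathcal B$. Since Player 2 may split according to $\phi$, Thm. 1 gives
$$v_\gamma\le\mathcal W_\gamma\le\mathcal V\le v_\gamma+9K/(\rho\beta^3)\quad\text{on }\mathcal B.$$
Now $\mathcal W_\gamma$ converges, $v_\gamma$ is 1-Lipschitz, and $\rho$ is arbitrary. This proves uniform convergence and computability.

For the guarantee, Player 2 maintains a label in $\mathcal B$. He draws the first label $x$ with probability proportional to $\phi_{b_0x}x(s_0)$. At each step he draws $(\mu_2,z)$ from a Mertens–Neyman strategy of $G_\rho$ and plays $\mu_2$. After seeing $(a^1,o,s')$, he draws the next label $y$ with probability proportional to $z(a^1,o,y)y(s')$.

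By induction, the current label is the law of the state given $h_t$, the labels, and the past pairs $(\mu_2,z)$. Thus labels and expected rewards evolve as in $G_\rho$. The observations give Player 1 no advantage, since in $G_\rho$ she could sample them herself from $(z,a^1,y)$. Taking $\rho$ large completes the proof. □

## Games with One Step of Delay

We now show that the conclusions of both theorems fail under delay.

**Theorem 3.** *Fix a rational $\epsilon\in(0,1/2)$. Consider finite games with one step of delay, rational transitions, rewards in $\{0,1\}$, and a public initial state $s_0$.*

*(a) There is such a game with*
$$\liminf_{\gamma\to1}v_\gamma(s_0)\le\epsilon\qquad\text{and}\qquad\limsup_{\gamma\to1}v_\gamma(s_0)\ge1-\epsilon.$$

*(b) No algorithm distinguishes the games with $v_\gamma(s_0)\ge1-\epsilon$ for all $\gamma$ near 1 from those with $v_\gamma(s_0)\le\epsilon$ for all $\gamma$ near 1.*

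The idea is to store numbers in the probabilities of Player 1's rare actions. Player 2 links consecutive probabilities through wagers that she sees too late. We first use such wagers to simulate a weighted automaton. We then generate weights large enough to count with, and finally use the counts to check computations. Throughout, $\gamma\ge1/2$ and
$$H=\ln(1/\sqrt\lambda).$$

### Trial Values

A public state can be replaced by an absorbing state whose reward is its value. By uniqueness of the fixed point of $T$, this changes no values.

For a public state $s$ and $x\in[0,1]$, let $\Psi(x)$ be the value from $s$ when the next visit to $s$ is made absorbing with reward $x$. The map $\Psi$ is a $\gamma$-contraction with fixed point $v_\gamma(s)$. Hence
$$\Psi(x)-x\ \text{ has the same sign as }\ v_\gamma(s)-x.\tag{5}$$
We call $x$ a *trial value*. All our trial values lie in $[\epsilon/2,1-\epsilon/2]$.

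### Simulating a Weighted Automaton by Wagers

A *module* has a public *home* state, with trial value $x$, and the following public exits:

- Absorbing states *win* and *lose*, with rewards 1 and 0.
- A *root* state with reward 1, where each player chooses 0 or 1. The pair $(0,0)$ stays, $(1,1)$ leads to win, and the other pairs lead home.
- Possibly an *upper* state and a *lower* state, whose values we write as $x+e^{-t_+}$ and $x-e^{-t_-}$.

The root is the familiar square-root example from the theory of stochastic games. Writing its value as $x+(1-x)z$, the Shapley equation reads $z=\lambda+\gamma z/(1+z)$. Thus $z=\sqrt\lambda=e^{-H}$.

The module is built from a nondeterministic finite automaton with alphabet $\Sigma$, state set $Q$, initial state $q_0$, and final state $q_f\ne q_0$. Each transition $e$ has a *cost* $c(e)$, which specifies two exits.

| Cost | Favorable exit | Unfavorable exit |
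|---|---|---|
| $0$ | win | lose |
| $H$ | root | lose |
| $t_+$ | upper | lose |
| $-t_-$ | win | lower |
| constant $\nu>0$ | win with probability $e^{-\nu}$, else home | lose |
| constant $-\nu<0$ | win | lose with probability $e^{-\nu}$, else home |

The exits do not depend on $\gamma$. The numbers $H$ and $t_\pm$ only describe their values. Write the expected values of the two exits of $e$ as $x+g_+(e)$ and $x-g_-(e)$. Then
$$\tfrac\epsilon2\,\exp(-\max(\pm c(e),0))\le g_\pm(e)\le\exp(-\max(\pm c(e),0)).\tag{6}$$

Starting at home, Player 1 writes a word $w$. The class of the game state records the set $R(w)$ of automaton states reachable on $w$. All rewards during this phase are 0.

At each step she writes a letter, *calls* some $q\in Q$, or quits to home. Simultaneously, Player 2 passes or *wagers* on a transition $e=(q,\sigma,q')$ with $q\in R(w)$. Other wagers count as passing. If she writes $\sigma$, this wager is *pending* during the next step only. The pending wager is the only hidden part of the state.

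If she calls $q$, one of the following three items is selected uniformly at random:

1. If $q=q_f\in R(w)$, play moves to the root.
2. If the current wager starts at $q$, play takes its favorable exit.
3. If the pending wager ends at $q$, play takes its unfavorable exit.

If the selected item does not apply, play moves home.

A *tail* of a run is any suffix of it, including the empty suffix and the whole run. Its cost is the sum of the costs of its transitions.

**Proposition 2.** *There is a constant $C\geq1$, computable from $\epsilon$, $|Q|$, and $|\Sigma|$, with the following properties.*

*(i) Suppose that for some accepted word $w$, every tail of every accepting run costs at most $H-C|w|$. Then $\Psi(x)>x$.*

*(ii) Suppose that every accepted word $w$ has an accepting run that costs at least $H+C|w|$ and whose tail of each length $j$ costs at least $-H+C(j+1)$. Then $\Psi(x)<x$.*

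*Proof.* Fix a strategy of Player 1 and a pure strategy of Player 2. Let $f_w(q)$ be $\gamma^{|w|+1}$ times the probability that she writes $w$ and then calls $q$. If he wagers on $e=(q,\sigma,q')$ at $w$, put
$$Y_w=f_w(q)g_+(e)-f_{w\sigma}(q')g_-(e).$$
If he passes, put $Y_w=0$. With $\zeta\ge1$ denoting the exit time, the payoff minus $x$ equals
$$-x(1-\mathbb E\gamma^\zeta)+\frac13\Big[(1-x)\sqrt\lambda\sum_{w\text{ accepted}}f_w(q_f)+\sum_wY_w\Big].\tag{7}$$

(i) Let $k=|w|$. Let $y_i(q)$ be the maximum of $\prod g_-/g_+$ over the tails of accepting runs that start in $q$ after $i$ letters, or 0 if there are none. Thus $y_k(q_f)=1$, and (6) gives $y_i(q)\le(2/\epsilon)^ke^{H-Ck}$.

Player 1 ignores her observations and follows $w$. She draws the time and content of her call in advance, so that after $i$ letters
$$f(q)=(12k/\epsilon)\sqrt\lambda\;y_i(q).$$
With the remaining probability she quits at the end of $w$. This is feasible because her call probabilities sum to at most
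$$(k+1)|Q|\,2^{k+1}(12k/\epsilon)(2/\epsilon)^ke^{-Ck},$$
which is at most 1 for all $k\ge1$ if $C$ is large.

By the definition of $y_i$, every available wager has $Y\ge0$. The first term of (7) exceeds $-2k\lambda$, and the root term is at least $2k\lambda$. Hence $\Psi(x)>x$.

(ii) Fix any strategy of Player 1. Because of the delay, her action at $w\sigma$ cannot depend on the wager placed at $w$. Thus $f_w$ and all $f_{w\sigma}$ are determined by the wagers at proper prefixes of $w$.

Player 2 can therefore choose, by induction on $|w|$, the wager or pass that minimizes $Y_w$. Put $D_w=-Y_w\ge0$. Every transition $e=(q,\sigma,q')$ with $q\in R(w)$ then satisfies
$$f_{w\sigma}(q')\le\big(f_w(q)g_+(e)+D_w\big)/g_-(e).$$

Iterate this inequality along the given run $e_1,\dots,e_k$ of an accepted word $w$. The initial probability, which is at most 1, is multiplied by $\prod g_+/g_-\le(2/\epsilon)^ke^{-H-Ck}$. For the prefix $u$ of length $k-m$, the coefficient of $D_u$ is
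$$\frac1{g_-(e_{k-m+1})}\prod_{i>k-m+1}\frac{g_+(e_i)}{g_-(e_i)}\le(2/\epsilon)^me^{H-Cm}.$$
Here we used (6) and the hypothesis on the tails of lengths $m-1$ and $m$.

A word has $|\Sigma|^m$ extensions by $m$ letters. Summing over $w$ gives
$$\sqrt\lambda\sum_{w\text{ accepted}}f_w(q_f)\le\xi\Big(\lambda+\sum_uD_u\Big),\qquad\xi=\sum_{m\ge1}\big(2|\Sigma|e^{-C}/\epsilon\big)^m.$$
The sum of the $D_u$ is finite because the call probabilities sum to at most 1. For large $C$ we have $\xi\le\epsilon$. Then (7) is at most $-\epsilon\lambda/2+\epsilon\lambda/3<0$. □

The module thus evaluates costs up to an error of $C$ per letter. To count despite this error, we need costs $t_\pm$ that are large compared with the word length and small compared with $H$.

### Generating Costs of Intermediate Size

Consider two automata over a one-letter alphabet. Each accepts the words of length $k\ge3$, with exactly two accepting runs per word. Their cost sequences are
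$$\begin{aligned}
\mathsf L:&\quad(t,t,\dots,t)&&\text{and}\quad(H,t,-\nu,\dots,-\nu),\\
\mathsf U:&\quad(H,H,-t,\dots,-t)&&\text{and}\quad(H,-t,\nu,\dots,\nu).
\end{aligned}$$
Let $s$ be an absorbing state with reward $x\in[\epsilon,1-\epsilon]$. The module of $\mathsf L$ uses $s$ as its upper state, and the module of $\mathsf U$ uses $s$ as its lower state.

**Proposition 3.** *Let $C$ be valid in Prop. 2 for both automata. Fix $\nu\ge100C$ and put $\tau=\sqrt{\nu H}$. For all $\gamma$ near 1, the homes of $\mathsf L$ and $\mathsf U$ have values $x-e^{-t}$ and $x+e^{-t'}$, respectively, where $t,t'\in[0.9\tau,1.1\tau]$.*

*Proof.* Put $k^*=\sqrt{H/\nu}$. Then $k^*\tau=H$, $k^*\nu=\tau$, and $Ck^*\le\tau/100$. We apply Prop. 2 as $H\to\infty$.

For $\mathsf L$, use the trial value $x-e^{-t}$.

- Let $t=0.9\tau$ and $k=\lfloor k^*\rfloor$. All tails of the first run cost at most $0.9H$. The second run costs $H-0.1\tau+O(1)$, and its proper tails cost at most $t$. Thus (i) applies.
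- Let $t=1.1\tau$. If $k\ge k^*$, the first run costs at least $H+0.1\tau k$, and its tail of length $j$ costs $jt$. If $k<k^*$, the second run costs at least $H+0.1\tau$, and its tails cost at least $-\tau$. Thus (ii) applies.

For $\mathsf U$, use the trial value $x+e^{-t}$.

- Let $t=1.1\tau$ and $k=\lfloor k^*\rfloor$. All tails of the first run cost at most $0.9H+O(\tau)$. The second run costs at most $H-0.1\tau$, and its proper tails cost at most $\tau$. Thus (i) applies.
- Let $t=0.9\tau$. If $k<k^*$, the first run costs at least $1.1H$, and its tails cost at least $-0.9H$. If $k\ge k^*$, the second run costs at least $H+0.1\nu k-2\nu$, and its tail of length $j$ costs at least $\nu(j-2)-t$. Thus (ii) applies.

In both cases, (5) places the value between the two trial values. □

### Encoding Approximate Comparisons

A *test* is a nondeterministic finite automaton in which each transition is marked $I$, marked $J$, or unmarked. We require that every accepting run has length at least 3, starts with an unmarked transition, and contains a mark $J$. A word is *$m$-valid* if it is accepted and every accepting run satisfies $\#I\le m\cdot\#J$.

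**Proposition 4.** *From a test one can compute a game as in Thm. 3 and a constant $\kappa$ such that, with $n=\frac1{10}\sqrt{H/\kappa}$, the following holds for all $\gamma$ near 1.*

*(i) If there is a 1-valid word of length $\lfloor n\rfloor$, then $v_\gamma(s_0)\ge1-\epsilon$.*

*(ii) If there is no 3-valid word with length in $[n/2,2n]$, then $v_\gamma(s_0)\le\epsilon$.*

*Proof.* By taking a union of copies of the test, build an automaton with the same language and three kinds of accepting runs:

- *Comparison runs* follow the test. They cost $H$ on the first letter, $t_+$ at each mark $I$, $-t_-$ at each mark $J$, and 0 elsewhere.
- *Upper length runs* have costs $(H,-t_-,16\kappa,\dots,16\kappa)$.
- *Lower length runs* have costs $(H,t_+,-16\kappa,\dots,-16\kappa)$.

Let $C$ be valid for this automaton and for $\mathsf L$ and $\mathsf U$. It does not depend on $\kappa$. Choose $\kappa\ge100C$ with $e^\kappa$ an integer.

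The game consists of the three modules, and $s_0$ is the home of the new one. Its upper state is the home of $\mathsf U$ with $\nu=\kappa$. Its lower state is the home of $\mathsf L$ with $\nu=4\kappa$. Both of these modules use $s_0$ as the state $s$.

Give $s_0$ the trial value $1-\epsilon$ in case (i) and $\epsilon$ in case (ii). Put $\tau=\sqrt{\kappa H}$, so that $\tau=10\kappa n$ and $H=10n\tau$. By Prop. 3 and the choice of $\kappa$,
$$t_+\in[0.9\tau,1.1\tau],\qquad t_-\in[1.8\tau,2.2\tau],\qquad Cn\le\tau/1000.$$

(i) On the given word, the three kinds of runs cost at most $H-0.7\tau$, $H-0.2\tau$, and $H-0.5\tau+O(1)$, respectively. Their proper tails cost at most $0.11H$. Prop. 2(i) applies.

(ii) Consider an accepted word of length $k$.

- If $k>2n$, an upper length run costs at least $H+5\kappa k-32\kappa$. Its tail of length $j$ costs at least $16\kappa(j-2)-t_-$.
- If $k<n/2$, a lower length run costs at least $H+0.1\tau$. Its tails cost at least $-0.8\tau$.
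- Otherwise some comparison run has $\#I>3\,\#J$. It costs at least $H+0.5\tau$, and its tails cost at least $-2nt_-\ge-0.44H$.

Hence Prop. 2(ii) applies. In both cases, (5) gives the claim. □

### Proof of Theorem 3

Checking a computation through the runs of a weighted automaton is a known technique (Almagor, Boker, and Kupferman 2011). Here each comparison is accurate only up to a factor of 3, so the encoding must tolerate such errors.

A *block* is a string $\mathtt a^{y_1}\mathtt b\cdots\mathtt a^{y_p}\mathtt b\,\mathtt c$ with $p\ge1$ and all $y_i\ge1$. It has $p$ *rows*, of lengths $y_i$, and its *size* is $\sum_iy_i$. We use the same letter for a block and its size.

Our words consist of a start symbol followed by blocks and labels in a regular format. Let $X$ and $Y$ be sizes, row counts, or row lengths in different blocks. A test imposes $X\lesssim Y$ through a run that marks the letters counted by $X$ with $I$ and those counted by $Y$ with $J$. Nondeterminism selects which instance of a comparison is checked.

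We write $X\approx Y$ for the two opposite comparisons. We write $X\approx Y\cdot Z$ when the row count of $X$ is $\approx Y$ and each row length of $X$ is $\approx Z$. In a 3-valid word, this implies
$$YZ/9\le X\le9YZ.\tag{8}$$

*Part (a).* Take words with blocks $X_0,\dots,X_m$, where $m\ge1$. The format fixes $X_0=9^4$, and the test imposes $X_{i+1}\approx X_i\cdot X_i$. Exact squaring gives arbitrarily long 1-valid words.

In a 3-valid word, (8) gives $X_m\ge9^{3\cdot2^m}$ and $9X_m\le9^{5\cdot2^m}$. The word length lies between $X_m$ and $9X_m$. Thus no 3-valid word has length strictly between $9^{5\cdot2^m}$ and $9^{6\cdot2^m}$, for any $m$.

As $\gamma\to1$, the number $n$ increases continuously to infinity. It passes through the lengths of the 1-valid words, where Prop. 4(i) applies. It also passes through the numbers $9^{5.5\cdot2^m}$, where Prop. 4(ii) applies. This proves (a).

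*Part (b).* Halting of a two-counter machine started with empty counters is undecidable (Minsky 1967). Given such a machine, take words consisting of:

- three blocks $U,V,W$;
- for each step $i=0,\dots,m$, a label and blocks $X_i,Y_i,Z_i$;
- any number of padding symbols.

A label names an instruction and the claimed outcome of its zero test. The format requires the labels to follow the control graph from the start to the halting instruction. It also fixes $U=Z_0=100$ and $X_0=Y_0=1$.

The test imposes $W\approx V\cdot V$, $Z_{i+1}\approx Z_i\cdot U$, and $Z_m\lesssim V$. For the first counter it imposes the following comparisons, and likewise for the second with $Y_i$.

| Step $i$ | Comparisons |
|---|---|
| counter untouched | $X_{i+1}\approx X_i$ |
| increment | $X_{i+1}\approx X_i\cdot W$ |
| claimed zero | $X_i\lesssim V$ and $X_{i+1}\approx X_i$ |
| claimed positive, decrement | $V\lesssim X_i$ and $X_i\approx X_{i+1}\cdot W$ |

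Suppose that the machine halts after $m$ steps. Take $Z_i=100^{i+1}$, $V=Z_m$, and $W=V^2$. Encode the counter value $c$ by a block of size $W^c$, with rows of length $W$ when $c\ge1$. Padding then gives 1-valid words of all large lengths.

Conversely, consider a 3-valid word. By (8),
$$V\ge Z_m/3\ge\tfrac{100}3\big(\tfrac{100}9\big)^m>27\cdot9^m\qquad\text{and}\qquad W\ge V^2/9.$$
Suppose that the labels are correct before step $i$, and let $c$ be the true value of the first counter at that step. Then $X_i/W^c\in[9^{-m},9^m]$.

If $c=0$, then $3X_i<V$, so the claim "positive" is impossible. If $c\ge1$, then $X_i\ge V^29^{-m-1}>3V$, so the claim "zero" is impossible. The same holds for the second counter. By induction all labels are correct, and the machine halts.

By Prop. 4, the value is eventually at least $1-\epsilon$ if the machine halts, and eventually at most $\epsilon$ otherwise. □

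**Remark 1.** *Undecidability persists under the promise that the limit exists. Before play starts, let Player 1 opt for the absorbing reward $\epsilon$, and then let Player 2 opt for $1-\epsilon$. The limit is $1-\epsilon$ if the machine halts and $\epsilon$ otherwise.*

**Remark 2.** *In the game of Thm. 3(a), no fixed resolution makes SAB accurate at all horizons. For fixed $\rho$ and a fixed order for breaking ties, $\tilde v_\gamma(s_0)$ is bounded and, by the Tarski–Seidenberg theorem, semialgebraic in $\gamma$. It therefore converges, so*
$$\limsup_{\gamma\to1}|\tilde v_\gamma(s_0)-v_\gamma(s_0)|\ge\tfrac12-\epsilon\qquad\text{for every }\rho.$$

## Discussion of the Results

- *Short-lived information can carry long computations.* In Thm. 3, only Player 2's latest action is hidden. The proof is unchanged if Player 1 is told all his earlier actions.
- *Noise removes the obstruction.* Perturbing the pending wager with any positive probability makes these games noisy, so Thms. 1–2 apply to them.
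- *The results are asymptotic.* The oscillations occur at extremely long horizons. The constant in Thm. 1 is large when $\beta$ is small, and the grid remains exponential in $d$.

## Conclusion

We examined whether belief aggregation can be accurate uniformly in the horizon. In noisy one-sided POSGs it can, and this yields a computable limit value that the informed player can guarantee. With a single step of delay it can fail at every resolution: the limit value need not exist, and when it exists it cannot in general be approximated. A natural next question is which information structures between these two cases admit horizon-free aggregation.
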